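# Reconstruction of nonlinear networks with direct and indirect genetic effects from two replicates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Causal networks among traits can be reconstructed from trials in which many genotypes are each replicated a few times. Present theory for this design assumes linear relations and Gaussian genetic effects, and leaves many edges unoriented.

We study networks in which each trait is an unknown function of its parents and of the sum of a genetic effect and an error. The genetic effects may be non-Gaussian and arbitrarily dependent. The errors have an unknown distribution in an infinite-dimensional class that contains correlated Gaussian and logistic errors. We prove that (1) two replicates per genotype identify everything that infinitely many would; (2) the traits with a direct genetic effect are identified without any faithfulness assumption; (3) under a nonlinearity condition, and faithfulness for the remaining traits, the graph is identified exactly as far as if each of these traits had a QTL of its own; and (4) a score built from within-pair differences recovers this structure consistently. When all traits have a direct genetic effect, the entire directed graph is identified. Finally, if genotype may alter the structural equations without restriction, four replicates identify the Markov equivalence class, whereas a single distribution of three replicates is compatible with every directed acyclic graph.

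## 1 Introduction

Structural equation models with random genetic effects were introduced by Gianola and Sorensen [1], and used for causal search in [2]. Kruijer et al. [3] added a node $G$ for the genetic effects to the graph. This turns the distinction between direct and indirect genetic effects into a question about edges. Their algorithm pcgen needs no markers, and their simulations mostly use two replicates per genotype. For linear Gaussian models they proved that, under faithfulness, its oracle version finds the correct skeleton.

Biological relations are rarely linear. On data from a crop-growth model, pcgen reported direct genetic effects on all twelve traits when only seven had one, and [3] name nonlinearity as a possible cause. They leave open nonlinear models, latent variables, and consistency of the orientations and of the sample version. There is also a structural limit: when $G$ points to every trait, it creates no v-structures and orients nothing.

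The obstacle to a nonlinear theory is that $G$ is not observed, and two plants say little about the trait distribution of their genotype. Identifiability results for multiple environments take the distribution within each environment as known ([4], [5], [6], [7]), which here would require unlimited replication. Pairs suffice in [8] and [9], but the latent factors must be independent across variables, which excludes pleiotropy. Replicates have been used to remove latent effects from undirected graphs [10] and to fit linear mixed-effects DAGs [11]. The nonlinear models of [12] allow confounding, but require additive, jointly Gaussian residuals. In measurement error theory, Kotlarski's lemma [13] uses two measurements on a known scale, and the nonparametric results of [14] use three.

Here we show that two replicates are enough for a large class of nonlinear, non-additive networks (Theorem 2). They identify the direct genetic effects (Theorem 3), and orient more edges than conditional independence with $G$ can (Theorem 4). The resulting equivalence class is the one that QTL-based methods such as [15] would reach if every directly affected trait had a known QTL without pleiotropy. We also determine the number of replicates needed when the action of the genotype is unrestricted (Theorem 6).

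The main idea is as follows. Pairs reveal the average dispersion within genotypes of any function of the traits. A sharp inequality bounds entropy by dispersion, with equality only for the assumed error distribution. If two models fit the same pairs, each bounds the other, which forces equality for almost every genotype.

Several ingredients are borrowed. For Gaussian errors, our score is a within-pair form of the Box–Cox likelihood [16], and the same entropy bound is used to compute Wyner's common information in [17]. For other errors, the inequality is an instance of McCann's displacement convexity [18], which we prove by the method of [19]. Four observations per stratum are used for conditional independence testing in [20], whose lower bounds also rest on matching moments up to order three.

**Overview of the paper.** Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the proofs.

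## 2 Materials and methods

### 2.1 Nonlinear genetic structural equation models

#### 2.1.1 The model

Let $\mathcal G_{\mathcal Y}$ be a directed acyclic graph (DAG) on traits $1,\dots,p$, and let $D$ be the set of traits with a direct genetic effect. The traits of an individual satisfy

$$Y_j=f_j\big(Y_{pa(j)},\,G_j+E_j\big),\qquad j=1,\dots,p, \tag{1}$$

with $G_j=0$ for $j\notin D$. We call $G_j+E_j$ the *liability* of trait $j$, and write $G=(G_j)_{j\in D}$. Linear $f_j$ give the model of [3], without covariates. We make the following assumptions.

1. *Replication:* genotypes are sampled independently from one population. Replicates of a genotype share $G$. Their error vectors are independent of each other and of $G$, and have the same distribution.

2. *Monotonicity:* $f_j$ is measurable, and is an increasing bijection of $\mathbb R$ in its last argument. This bijection and its inverse are locally absolutely continuous.

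3. *Errors:* $E_D$ has an equilibrium density $e$ (section 2.1.2). The $E_j$ with $j\notin D$ are standard normal, and independent of each other and of $E_D$.

4. *Genetic variation:* the support of $G$ contains an open ball in $\mathbb R^D$.

For $j\notin D$, normality is only a convention, as $f_j$ can produce any positive conditional density. The components of $E_D$ may be dependent, so latent environmental causes are allowed among the traits in $D$. If only Gaussian errors are considered, Assumption 4 can be replaced throughout by the weaker condition that $G$ is not confined to a hyperplane.

Write $T_j(y)$ for the inverse of $f_j(y_{pa(j)},\cdot)$ evaluated at $y_j$, so that $T_j(Y)$ is the liability. Let $\varphi$ be the standard normal density. The distribution $P_g$ of $Y$ given $G=g$ has the almost everywhere (a.e.) positive density

$$q_g(y)=e\big(T_D(y)-g\big)\prod_{j\notin D}\varphi\big(T_j(y)\big)\;J(y),\qquad J=\prod_{j=1}^p\partial_jT_j. \tag{2}$$

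A *network* consists of $\mathcal G_{\mathcal Y}$, $D$, the $f_j$ and the error distribution, subject to Assumptions 2 and 3. It defines $P_g$ for all $g\in\mathbb R^D$. A *model* is a network together with a distribution for $G$, sampled as in Assumption 1. The components of a second network or model carry a tilde.

#### 2.1.2 The error distribution

Let $W:\mathbb R^d\to[0,\infty)$ be even and convex, of at most polynomial growth, with $W(x)\to\infty$ as $|x|\to\infty$. A probability density $e=\exp(-V)$, with $V$ finite, is an *equilibrium density* for $W$ if

$$V(x)=\int W(x-x')\,e(x')\,dx'+\text{constant}. \tag{3}$$

The $N(0,\Sigma)$ density corresponds to $W(x)=x^t\Sigma^{-1}x/2$. The standard logistic density satisfies $V''=2e$, and corresponds to $W(x)=|x|$. The class is closed under products and invertible affine maps. Its members are stationary states of the granular media equation, which exist for infinite-dimensional families of convex $W$ [21]. We do not assume that $W$ is known.

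#### 2.1.3 Graphical representation

As in [3], $\mathcal G$ is the graph $\mathcal G_{\mathcal Y}$ extended with arrows $G\to Y_j$ for $j\in D$. The *QTL graph* $\mathcal G^+$ has instead a separate root $Q_j\to Y_j$ for each $j\in D$. The $Q_j$ are not part of the model, and only serve to describe what can be identified.

Two DAGs are Markov equivalent if they have the same skeleton and v-structures. Markov equivalent QTL graphs therefore agree on the direction of every edge that touches a trait in $D$.

#### 2.1.4 Genetic relatedness

The replicates need not be clones. In the infinitesimal model [22], the genetic effects of full sibs with non-inbred parents are the parental average plus independent Gaussian terms with a fixed covariance. When $E_D$ is Gaussian, these terms can be absorbed into $E_D$, because correlated errors are allowed. Theorems 2–5 then apply to sib pairs, with $G$ the parental average.

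### 2.2 The pair score

For a network and a pair of replicates $(y,y')$, define the loss

$$\ell(y,y')=\tfrac12W\big(T_D(y)-T_D(y')\big)-c-\sum_{j\notin D}\log\varphi\big(T_j(y)\big)-\log J(y), \tag{4}$$

where $c=\mathbb E[\tfrac12W(E_D-E_D')+\log e(E_D)]$ and $E'_D$ is an independent copy of $E_D$. The first two terms are omitted if $D$ is empty. The genetic effects do not appear in (4), so neither they nor their distribution have to be estimated.

Given $m$ genotypes with two replicates each, let $\hat R$ be the average of $\ell$ over the genotypes and over both orderings of each pair. Fix a set of candidate networks and a tolerance $\varepsilon_m$. The estimate $\hat{\mathcal G}$ is obtained in two stages.

1. **Scoring stage.** For each graph $\mathcal G$, minimize $\hat R$ over the candidates with that graph. Retain the graphs whose score is within $\varepsilon_m$ of the best.
2. **Selection stage.** Among these, keep the graphs with the fewest direct genetic effects, and return one of them with the fewest edges.

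For a fixed $W(x)=\sum_jW_j(x_j)$, the score is a sum over traits, and each term is convex in $T_j$, as in the fitting of triangular transport maps [23].

## 3 Results

### 3.1 Two replicates determine the genotype-specific distributions

The first result shows that the pair score recognizes the whole family $\{P_g\}$.

**Theorem 1.** *Let $\ell$ be the loss of a network, and let $Y,Y'$ be independent with an arbitrary density $q$ on $\mathbb R^p$. Then*

$$\mathbb E\big[\ell(Y,Y')+\log q(Y)\big]\in[0,\infty],$$

*and the expectation is zero if and only if $q=q_g$ a.e. for some $g\in\mathbb R^D$.*

**Theorem 2.** *Suppose two models give the same distribution for two replicates. Then the random distributions $P_G$ and $\tilde P_{\tilde G}$ have the same law. In particular, the models give the same distribution for any number of replicates.*

Theorem 2 puts no condition on the genetic effects. The two models may differ in their graphs, structural functions and error distributions. One replicate is not enough, since any positive density is produced by a network with $D=\emptyset$, in any causal order.

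### 3.2 Direct genetic effects

A second network *covers* a model if $P_G$ belongs to $\{\tilde P_h:h\in\mathbb R^{\tilde D}\}$ with probability one. By Theorem 2, the network of any model with the same distribution of pairs does so.

**Theorem 3.** *Suppose a model satisfies Assumption 4 and is covered by a second network. Then $|\tilde D|\ge|D|$. If $|\tilde D|=|D|$, then $\tilde D=D$, and there are an invertible matrix $A$ and a vector $b$ such that*

$$\tilde T_{\tilde D}=A\,T_D+b\quad\text{a.e.} \tag{5}$$

Hence two models that satisfy Assumption 4 and agree on pairs have the same direct genetic effects. No faithfulness is needed.

Recursiveness is used only to show that $\tilde D=D$. Theorems 1 and 2, and equation (5), hold for any measurable bijections $T,\tilde T$ of $\mathbb R^p$ that preserve null sets in both directions, with $J$ the corresponding Jacobian. The liabilities are therefore identified up to an affine map in such systems with feedback as well.

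### 3.3 Trait-to-trait relations

Let $fa(j)=pa(j)\cup\{j\}$. We use two further conditions.

- **(N)** *Nonlinearity:* for every trait $i$, if $\sum_{j\in D}a_jT_j$ is a.e. equal to a function that does not involve $y_i$, then $a_j=0$ for all $j\in D$ with $i\in fa(j)$.
- **(F)** *Faithfulness outside $D$:* let $P^\circ$ be the distribution of $Y$ when the traits in $D$ are set to independent standard normal values. Let $\mathcal G^\circ$ be $\mathcal G_{\mathcal Y}$ without the arrows into $D$. Then $P^\circ$ is faithful to $\mathcal G^\circ$.

For equations of the form $Y_j=\sum_{i\in pa(j)}f_{ij}(Y_i)+G_j+E_j$, condition (N) holds if, for each $i$, the functions $f_{ij}$ are linearly independent modulo affine functions.

For two traits $Y_1\to Y_2$ with $D=\{1,2\}$, condition (N) fails exactly when $T_2(y)=t(y_2)-\lambda T_1(y_1)$ for some function $t$ and constant $\lambda$. This is the linear model after a separate change of scale for each trait. With two directly affected traits, the model of [3] is thus essentially the only one in which the direction can be hidden.

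**Theorem 4.** *Suppose a model satisfies Assumption 4 and (N), and is covered by a second network with $|\tilde D|=|D|$.*

*(a) For all $j\in D$ we have $pa(j)\subseteq\widetilde{pa}(j)$. If the errors are uncorrelated in both networks, each $\tilde T_j$ with $j\in D$ is an affine function of $T_j$.*

*(b) If the model also satisfies (F), the second network has at least as many edges as the first. If the numbers are equal, $\tilde{\mathcal G}^+$ and $\mathcal G^+$ are Markov equivalent.*

*(c) Conversely, every graph whose QTL graph is Markov equivalent to $\mathcal G^+$ is the graph of a network with the same $P_g$ for all $g$.*

Applying Theorems 2–4 in both directions gives our main conclusion.

**Corollary.** *Among models satisfying Assumptions 1–4, (N) and (F), the distribution of two replicates determines $D$ and the Markov equivalence class of the QTL graph. If every trait has a direct genetic effect, (F) holds automatically and the entire DAG is determined.*

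By part (c), no number of replicates can rule out a graph within this class.

### 3.4 Consistency

Write $R=\mathbb E\,\ell(Y,Y')$ for the population score of a candidate.

**Theorem 5.** *Suppose the true model satisfies Assumption 4, (N) and (F), and its network is a candidate. Suppose that $R$ is finite and attains its minimum over the candidates with any given graph, and that $\sup|\hat R-R|=O_P(m^{-1/2})$ over all candidates. If $\varepsilon_m\to0$ and $\sqrt m\,\varepsilon_m\to\infty$, then with probability tending to one $\hat D=D$ and $\hat{\mathcal G}^+$ is Markov equivalent to $\mathcal G^+$.*

The conditions on the candidates hold, for example, when each graph has a compact finite-dimensional parameter set, and the loss is square integrable and Lipschitz in the parameter with a square-integrable constant ([24], Example 19.7).

### 3.5 Unrestricted genetic effects

We now drop the liability structure, and consider

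$$Y_j=f_j(Y_{pa(j)},G,E_j). \tag{6}$$

Here $G$ is an arbitrary random element that enters only the equations with $j\in D$, and the errors are independent. This allows any interaction of genotype with the errors or with the parent traits. Following [3], a model is *faithful* if the statements

$$Y_j\perp\!\!\!\perp Y_k\mid(G,Y_S)\quad\text{(A)},\qquad\qquad Y_j\perp\!\!\!\perp G\mid Y_S\quad\text{(B)}$$

hold only when the corresponding d-separations hold in $\mathcal G$.

**Theorem 6.** *(a) Suppose the traits in (6) take finitely many values, or that all marginal densities of $P_g$ are continuous and bounded uniformly in $g$. Then the distribution of four replicates determines which statements (A) and (B) hold. For faithful models it determines the Markov equivalence class of $\mathcal G$.*

*(b) Let each trait take finitely many values, and at least two. There is one distribution of three replicates that is generated, for every DAG $\mathcal G_{\mathcal Y}$, by some faithful model (6) with that DAG and $D=\{1,\dots,p\}$.*

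Part (b) extends to real-valued traits, by replacing the levels with draws from fixed continuous densities with disjoint compact supports.

## 4 Discussion

### 4.1 The number of replicates

When genotype shifts the liabilities and Assumption 3 holds, a third replicate may improve precision but adds nothing to identification. When genotype acts without restriction, four replicates are needed to guarantee even the skeleton. These are statements about a growing number of genotypes. We have not studied the estimator at the sample sizes of current field trials.

### 4.2 The assumption on the errors

Some restriction on the errors is necessary in Theorem 2. Take a single trait, and let $h=\tfrac14\varphi\tanh$. In one population the genotypes have densities $\varphi\pm h$, with equal frequencies. In another they have densities $\varphi+2h$ and $\varphi-h/2$, with frequencies $1/5$ and $4/5$. Both give the pair density $\varphi\otimes\varphi+h\otimes h$.

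Within each population the two distributions are strictly stochastically ordered. The increasing map from one to the other therefore has no fixed point, and becomes a translation after a change of scale. So both populations follow (1) with some error distribution, although their laws of $P_G$ differ.

### 4.3 Open questions and extensions

Equilibrium densities are log-concave and, by Lemma A.2, symmetric about their mean. We do not know whether two replicates suffice for arbitrary error distributions under Assumption 4. Our results also do not cover measurement error, or latent causes shared by a trait in $D$ and a trait outside $D$. Finally, the estimator searches over all graphs, and large networks will need a faster search.

## A Equilibrium densities

Throughout this appendix, $e=\exp(-V)$ is an equilibrium density for $W$ on $\mathbb R^d$.

**Lemma A.1.** *The density $e$ has exponential tails. The function $V$ is smooth, its derivatives grow at most polynomially, and its Hessian is positive definite everywhere.*

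*Proof.* By (3), $V$ is convex, so $e(x)\le C\exp(-|x|/C)$ for some $C$. The gradient $\nabla W$ exists a.e. and grows at most polynomially. Hence $\nabla V=(\nabla W)*e$ is continuous and of polynomial growth. Since $\nabla e=-e\nabla V$, the claim for higher derivatives follows by induction, placing them on $e$ in the convolution.

For $v\ne0$, the distribution $\partial_v^2W$ is a nonnegative measure. It is nonzero because $W$ tends to infinity at both ends of every line. As $e>0$, we get $v^t\nabla^2V\,v=(\partial_v^2W)*e>0$. ∎

For a density $\nu$, and independent $Z,Z'$ with this density, put

$$\mathcal F(\nu)=\mathbb E\big[\tfrac12W(Z-Z')+\log\nu(Z)\big].$$

For every $t>0$,

$$\mathbb E\exp\{-tW(Z-Z')-\log\nu(Z)\}\le\int\exp(-tW)<\infty. \tag{7}$$

Since $x^-\le\exp(-x)$, the variable $tW(Z-Z')+\log\nu(Z)$ has an integrable negative part. Thus $\mathcal F(\nu)\in(-\infty,\infty]$ is well defined, and $\mathcal F(e)=c$ is finite.

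**Lemma A.2.** *$\mathcal F(\nu)\ge\mathcal F(e)$, with equality if and only if $\nu$ is a translate of $e$.*

*Proof.* We may assume $\mathcal F(\nu)<\infty$. By (7) with $t=1/4$, both $W(Z-Z')$ and $\log\nu(Z)$ are then integrable. As $W$ grows at least linearly, $\mathbb E|Z|<\infty$. Since $\mathcal F$ is translation invariant, we take $\mathbb EZ=0$. Jensen's inequality then gives $\mathbb EW(Z)<\infty$.

By the Brenier–McCann theorem [25], there is a convex function $\chi$ whose gradient $S=\nabla\chi$ transports $e$ to $\nu$. It is finite everywhere because $e>0$. Its distributional Hessian is a positive semidefinite matrix of measures. Let $H(x)$ be the density of the absolutely continuous part, and let $\sigma\ge0$ be the trace of the singular part. By Theorem 4.4 of [18],

$$e(x)=\nu(S(x))\det H(x)\quad\text{a.e.} \tag{8}$$

Let $X,X'$ be independent with density $e$. Convexity, evenness and $W\ge0$ give $|\nabla W(z)\cdot s|\le W(s)+z\cdot\nabla W(z)$. Therefore $\nabla W(X-X')\cdot S(X)$ is integrable. Using the tangent inequality for $W$ at $X-X'$, the oddness of $\nabla W$, and (3), we obtain

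$$\tfrac12\mathbb E\big[W(S(X)-S(X'))-W(X-X')\big]\ge\mathbb E\big[\nabla V(X)\cdot(S(X)-X)\big]. \tag{9}$$

Integration by parts gives

$$\mathbb E[\nabla V(X)\cdot X]=d,\qquad \mathbb E[\nabla V(X)\cdot S(X)]=\mathbb E\operatorname{tr}H(X)+\int e\,d\sigma. \tag{10}$$

To justify the second identity, test the measure $\Delta\chi$ against $e(x)\eta(x/\rho)$, where $\eta$ is a smooth, radially nonincreasing cutoff equal to one near zero. Then let $\rho\to\infty$. The term containing $\nabla\eta$ vanishes because $\mathbb E|S(X)|<\infty$.

Combining (8)–(10),

$$\mathcal F(\nu)-\mathcal F(e)\ge\mathbb E\big[\operatorname{tr}H(X)-d-\log\det H(X)\big]+\int e\,d\sigma.$$

Both terms are nonnegative, because $\lambda-1-\log\lambda\ge0$ for each eigenvalue $\lambda$ of $H$. If both vanish, then $H=I$ a.e. and $\sigma=0$. The distributional Hessian of $\chi$ is then $I$, so $S$ is a translation. ∎

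## B Proofs of Theorems 1–6

### B.1 Proof of Theorem 1

Let $Z=T(Y)$ and $Z'=T(Y')$. Write $\nu$ for the density of $Z$ and $\nu_D$ for that of $Z_D$. Since $q=(\nu\circ T)J$,

$$\ell(Y,Y')+\log q(Y)=\Big[\tfrac12W(Z_D-Z_D')+\log\nu_D(Z_D)-c\Big]+\log\frac{\nu(Z)}{\nu_D(Z_D)\prod_{j\notin D}\varphi(Z_j)}.$$

Both terms have integrable negative parts. The first has mean $\mathcal F(\nu_D)-\mathcal F(e)$, and the mean of the second is a Kullback–Leibler divergence. By Lemma A.2, the sum of the means is nonnegative. It is zero exactly when $\nu(z)=e(z_D-g)\prod_{j\notin D}\varphi(z_j)$ for some $g$, that is, when $q=q_g$. ∎

### B.2 Proof of Theorem 2

Let $(Y,Y')$ be a pair from the first model, and let $\tilde\ell$ be the loss of any second network. By (2) and (4),

$$\ell(Y,Y')+\log q_G(Y)=\tfrac12W(E_D-E_D')+\log e(E_D)-c,$$

which is integrable with mean zero.

The integral $\int\exp\{-\tilde\ell(y,y')\}\,dy$ is finite and does not depend on $y'$. As in (7), it follows that $\tilde\ell(Y,Y')+\log q_G(Y)$ has an integrable negative part. Let $\delta(g)$ be its conditional mean given $G=g$. Theorem 1, applied to the second network with $q=q_g$, gives

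$$\mathbb E\big[\tilde\ell(Y,Y')-\ell(Y,Y')\big]=\mathbb E\,\delta(G)\in[0,\infty]. \tag{11}$$

This is zero if and only if the second network covers the first model.

Now suppose the two models give the same distribution of pairs. Exchanging their roles shows that $\mathbb E[\ell-\tilde\ell]\in[0,\infty]$ under this same distribution. So (11) is zero. Hence $P_G=\tilde P_{a(G)}$ almost surely, where $a(g)=\mathbb E[\tilde T_{\tilde D}(Y)\mid G=g]-\mathbb E\tilde E_{\tilde D}$.

The vector $\tilde T_{\tilde D}(Y)$ is therefore distributed both as $a(G)+\tilde E_{\tilde D}$ and as $\tilde G+\tilde E_{\tilde D}$, with independent summands. By Lemma A.1, the characteristic function of $\tilde E_{\tilde D}$ is real analytic, and thus nonzero on a dense set. So $a(G)$ and $\tilde G$ have the same distribution. ∎

### B.3 Proof of Theorem 3

The case $D=\emptyset$ is trivial. Let $d=|D|\ge1$, and let $B$ be an open ball in the support of $G$.

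*Step 1: dimension.* The map $g\mapsto P_g$ is injective and continuous in total variation, and $P_g$ has no limit points as $|g|\to\infty$. It is therefore a homeomorphism onto a closed set, and the same holds for $h\mapsto\tilde P_h$.

The points $g$ for which $P_g$ belongs to $\{\tilde P_h\}$ are dense in $B$. Hence $P_g=\tilde P_{a(g)}$ for all $g\in B$, with $a$ continuous and injective. Invariance of domain gives $|\tilde D|\ge d$. From now on, assume $|\tilde D|=d$.

*Step 2: the map $a$ is affine.* Write $u=T_D(y)$ and $\tilde u=\tilde T_{\tilde D}(y)$, and fix $g_0\in B$. Computing $q_g/q_{g_0}$ in both networks gives

$$V(u-g)-V(u-g_0)=\tilde V(\tilde u-a(g))-\tilde V(\tilde u-a(g_0)). \tag{12}$$

By continuity in $g$, almost every $y$ satisfies (12) for all $g\in B$. Call such $y$ *regular*. The values of $u$ at regular points are dense in $\mathbb R^d$, and so are those of $\tilde u$.

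Fix $g_1\in B$. By Lemma A.1, $\nabla\tilde V$ is injective and open. We can thus choose regular points with values $\tilde u^0,\dots,\tilde u^d$ such that the vectors $\nabla\tilde V(\tilde u^k-a(g_1))$ are affinely independent. The map

$$\Psi(h)=\big(\tilde V(\tilde u^k-h)-\tilde V(\tilde u^0-h)\big)_{k=1}^d$$

is then a diffeomorphism near $a(g_1)$. By (12), $\Psi\circ a$ is smooth, so $a$ is smooth. Differentiating (12) in $g$, with $a'$ the Jacobian matrix, gives

$$\nabla V(u-g)=a'(g)^t\,\nabla\tilde V(\tilde u-a(g)). \tag{13}$$

Under $P_g$, the vectors $u-g$ and $\tilde u-a(g)$ have densities $e$ and $\tilde e$. Taking second moments in (13) gives $\mathcal I=a'(g)^t\,\tilde{\mathcal I}\,a'(g)$, where the Fisher information matrices $\mathcal I$ and $\tilde{\mathcal I}$ are constant and positive definite. So $a$ is a local isometry between Euclidean spaces of equal dimension. Since $B$ is connected, $a(g)=Ag+b_0$ on $B$, with $A$ invertible.

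*Step 3: the liabilities.* Take two regular points with values $(u_1,\tilde u_1)$ and $(u_2,\tilde u_2)$, such that $|u_1-u_2|$ is less than the radius of $B$. There are $g_1,g_2\in B$ with $u_1-g_1=u_2-g_2$. By (13) and the injectivity of $\nabla\tilde V$, we have $\tilde u_1-Ag_1=\tilde u_2-Ag_2$. Therefore $\tilde u_1-Au_1=\tilde u_2-Au_2$. Any two regular points are joined by a finite chain of such steps, which proves (5).

For Gaussian errors with the weaker form of Assumption 4, Steps 1–3 are replaced by the following argument. Choose affinely independent $g_0,\dots,g_d$ whose distributions belong to $\{\tilde P_h\}$. At these points, the two sides of (12) are affine in $u$ and in $\tilde u$, and the $d$ equations express $u$ as an affine function of $\tilde u$. Since $T_D(Y)$ has a density, $|\tilde D|\ge d$, and equality gives (5). In this case put $b_0=a(g_0)-Ag_0$.

In both cases, $\tilde e$ is the density of $AE_D+b-b_0$. Comparing likelihood ratios with respect to $P_{g_0}$ now gives

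$$P_g=\tilde P_{Ag+b_0}\qquad\text{for all }g\in\mathbb R^D. \tag{14}$$

*Step 4: the set $D$.* Number the traits in a topological order of the first network. Let $S$ be an initial segment of a topological order of the second. We use the fact that the nonzero vectors of a $k$-dimensional subspace of $\mathbb R^D$ have $k$ distinct last nonzero positions, and $k$ distinct first nonzero positions.

The functions $\tilde T_k$ with $k\in S\cap\tilde D$ involve only $y_S$. By (5), they correspond to a subspace of combinations $\sum_ja_jT_j$, of dimension $|S\cap\tilde D|$. If $j$ is the last position with $a_j\ne0$, the combination is strictly monotone in $y_j$. So $j\in S$, and

$$|S\cap\tilde D|\le|S\cap D|.$$

Next, the vectors $g$ for which $Ag$ vanishes on $S\cap\tilde D$ form a subspace of dimension $|\tilde D\setminus S|$. For these, (14) shows that $Y_S$ has the same distribution under $P_g$ and $P_0$. Let $j$ be the first nonzero position of such a $g$, and generate both distributions from the same errors. The earlier traits coincide, while $Y_j$ moves strictly in the direction of $g_j$. Its distribution therefore changes, so $j\notin S$, and

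$$|\tilde D\setminus S|\le|D\setminus S|.$$

Since $|\tilde D|=|D|$, both inequalities are equalities. They hold for every initial segment $S$, so $\tilde D=D$. ∎

### B.4 Proof of Theorem 4

*(a)* By Theorem 3, $\tilde D=D$ and $\tilde T_k=\sum_jA_{kj}T_j+b_k$. The left side does not involve $y_i$ for $i\notin\widetilde{fa}(k)$. Condition (N) therefore gives

$$A_{kj}\ne0\ \Longrightarrow\ fa(j)\subseteq\widetilde{fa}(k). \tag{15}$$

In particular, $A$ is triangular in a topological order of the second network. Being invertible, it has a nonzero diagonal, and (15) with $j=k$ gives $pa(k)\subseteq\widetilde{pa}(k)$.

If the covariance matrices $\Sigma$ and $A\Sigma A^t$ of the two error vectors are diagonal, then $A\Sigma^{1/2}$ is triangular with orthogonal rows. Hence $A$ is diagonal.

*(b)* Suppose $A_{kj}\ne0$ and $j\ne k$. Then $j\in\widetilde{pa}(k)$, so $k\notin\widetilde{pa}(j)$ by acyclicity, and $k\notin pa(j)$ by part (a). It follows that $\partial_k\tilde T_k=A_{kk}\,\partial_kT_k$ a.e. As $\det A=\prod_kA_{kk}$,

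$$\tilde e(\tilde T_D-Ag-b_0)\prod_{k\in D}\partial_k\tilde T_k=e(T_D-g)\prod_{k\in D}\partial_kT_k\quad\text{a.e.}$$

Dividing the densities in (14) by this expression shows that $\prod_{j\notin D}\varphi(T_j)\,\partial_jT_j$ is the same in both networks. So they have the same $P^\circ$, which is thus Markov with respect to $\tilde{\mathcal G}^\circ$.

Two nodes that are nonadjacent in $\tilde{\mathcal G}^\circ$ are d-separated there by some set. By (F), the same set d-separates them in $\mathcal G^\circ$. Hence the skeleton of $\tilde{\mathcal G}^\circ$ contains that of $\mathcal G^\circ$. Together with (a), this proves the bound on the number of edges.

If the numbers are equal, the traits in $D$ have the same parents in both networks, and $\mathcal G^\circ$ and $\tilde{\mathcal G}^\circ$ have the same skeleton. These two graphs also have the same v-structures, because the middle node of an unshielded triple is a collider exactly when it lies outside the common separating set.

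The QTL graphs now have the same skeleton. Their v-structures with a collider in $D$ agree, because the parent sets agree. Those with a collider outside $D$ are also v-structures of $\mathcal G^\circ$ or $\tilde{\mathcal G}^\circ$, so they agree as well.

*(c)* An edge $i\to j$ is *covered* if $pa(j)=pa(i)\cup\{i\}$. Markov equivalent DAGs are connected by a sequence of covered reversals of edges on which they differ [26]. In a QTL graph, a covered edge between traits has both ends outside $D$, because each $Q_k$ has only one child.

For such an edge, the two factors in (2) form a conditional density of $(y_i,y_j)$ given $y_{pa(i)}$. Factorize it in the opposite order. The new conditional densities are positive a.e., after being redefined as $\varphi$ on a null set of parent values. Applying the standard normal quantile function to their distribution functions gives new $T_j$ and $T_i$ that satisfy Assumption 2. Every $q_g$ is unchanged. ∎

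### B.5 Proof of Theorem 5

By (11), the true network minimizes $R$, and the minimizers are exactly the candidates that cover the true model. There are finitely many graphs, and the minimum is attained for each. So there is a $\gamma>0$ such that every graph without a covering candidate has population score at least $\gamma$ above the minimum.

With probability tending to one, $2\sup|\hat R-R|<\varepsilon_m<\gamma/2$. On this event, the scoring stage retains exactly the graphs with a covering candidate, including the true graph. By Theorem 3, those with the fewest direct genetic effects have $\tilde D=D$. By Theorem 4(b), those among them with the fewest edges have a QTL graph equivalent to $\mathcal G^+$. ∎

### B.6 Proof of Theorem 6

*(a)* Write $q_g(y_S)$ for the marginal densities or probabilities under $P_g$. For sets $S_1,\dots,S_4$, the function $\mathbb E\prod_{l=1}^4q_G(y^l_{S_l})$ is the joint density of the corresponding traits in four replicates. It is continuous by dominated convergence, and so is determined at every point.

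Statement (A) holds if and only if, for all $y$,

$$\mathbb E\Big[\big(q_G(y_j,y_k,y_S)\,q_G(y_S)-q_G(y_j,y_S)\,q_G(y_k,y_S)\big)^2\Big]=0.$$

With $\bar q=\mathbb Eq_G$, statement (B) holds if and only if, for all $y$,

$$\mathbb E\Big[\big(q_G(y_j,y_S)\,\bar q(y_S)-\bar q(y_j,y_S)\,q_G(y_S)\big)^2\Big]=0.$$

Expanding the squares shows that four replicates determine both expressions. Since $G$ is a root, every nonadjacent pair in $\mathcal G$ has a d-separation of type (A) or (B). Under faithfulness, these give the skeleton and the v-structures.

*(b)* Let $Q$ be a random product distribution whose margins are independent and uniform on their simplices, and put $L_0=\mathbb E\,Q^{\otimes3}$. Fix a DAG, number the traits in a topological order, and let $\mathcal M$ be the set of distributions that factorize according to it. Let $\mathcal C$ be the convex hull of $\{P^{\otimes3}:P\in\mathcal M\}$. This set is compact and contains $L_0$. We claim that $L_0$ lies in its relative interior.

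If not, a supporting hyperplane gives a symmetric trilinear form $F$ for which $F(P,P,P)$ is nonnegative on $\mathcal M$, is not identically zero there, and satisfies $\mathbb EF(Q,Q,Q)=0$. This cubic then vanishes at all product distributions.

Let $\mathcal M_j\subseteq\mathcal M$ consist of the distributions in which traits $1,\dots,j$ ignore their parents. The cubic vanishes on $\mathcal M_p$. We show that if it vanishes on $\mathcal M_j$, it also vanishes on $\mathcal M_{j-1}$. Since $\mathcal M_1=\mathcal M$, this is a contradiction.

Fix the conditional distributions of the traits after $j$, and the margins of the earlier traits outside $pa(j)$. The joint distribution is then linear in the distribution of $(Y_{pa(j)},Y_j)$, so we regard $F$ as a form on tables indexed by $(s,y_j)$, with $s$ a value of the parents. Let $\Delta$ be the space of tables whose sum over $y_j$ is zero for each $s$. Fix a positive distribution $\theta$ for $Y_j$.

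For a positive product distribution $\pi$ of the parents and $\delta\in\Delta$, the table $\pi\otimes\theta+t\delta$ corresponds to an element of $\mathcal M_{j-1}$ when $|t|$ is small. Along this line the cubic is nonnegative near $t=0$, and zero at $t=0$. Its linear term therefore vanishes, and

$$K_\pi(\delta):=F(\pi\otimes\theta,\delta,\delta)\ge0.$$

By continuity, the quadratic form $K_s$ obtained from the point mass at $s$ is also positive semidefinite. By linearity, $K_\pi=\sum_s\pi(s)K_s$.

Now take $\delta=\pi\otimes\eta$, where $\eta$ sums to zero. For small $|t|$ the line stays in $\mathcal M_j$, so $K_\pi(\delta)=0$. Hence $K_s(\pi\otimes\eta)=0$ for every $s$. The tables $\pi\otimes\eta$ span $\Delta$, and the zeros of a positive semidefinite form are a linear subspace. So every $K_s$ vanishes on $\Delta$.

Along each of the lines, the cubic is thus $t^3F(\delta,\delta,\delta)$. It is nonnegative for both signs of $t$, so it is zero. The cubic therefore vanishes on $\pi\otimes\theta+\Delta$ for all positive product distributions $\pi$, and by continuity on $\mathcal M_{j-1}$. This proves the claim.

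Finally, choose $P_1\in\mathcal M$ that is faithful to the DAG, which exists by [27]. Choose positive product distributions $P_2$ and $P_3$ that differ in every margin. Because $L_0$ is in the relative interior, there are $\epsilon>0$ and $L\in\mathcal C$ with

$$L_0=\epsilon\big(P_1^{\otimes3}+P_2^{\otimes3}+P_3^{\otimes3}\big)+(1-3\epsilon)L.$$

This is a finite mixture over $\mathcal M$. Taking $G$ to be the label of the component gives a model (6) whose three replicates have distribution $L_0$. The component $P_1$ rules out every statement (A) not implied by the graph, and $P_2$ and $P_3$ rule out every statement (B). The model is therefore faithful, and $L_0$ does not depend on the DAG. ∎
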